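# An exponential-time reduction from planted dense subgraph to graph alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph alignment is believed to have a hard phase, but the evidence so far comes from restricted classes of algorithms. We give average-case reductions to the correlated Erdős–Rényi model. Let two graphs on $n$ nodes be subsampled at rates $s,s'$ from a parent graph of density $p\le 1/2$. Assume $npss'\log(1/p)=\Theta(\log n)$, which is the order of the information-theoretic threshold. If $\max(s,s')\le p\,n^{-\delta}$, we show that any algorithm matching a constant fraction of the nodes in time $T$ can be used to find a planted dense subgraph on $n$ vertices, polynomially below the spectral threshold, in time $e^{(2+o(1))n}\,T$. Under the hypothesis that this task takes time $n^{\Omega(n)}$, as exhaustive search does, so does partial alignment. For $s=s'$, this covers constant $p$ and $p=n^{-\alpha}$ with $\alpha<1/3$.**

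If the graphs share only a small constant fraction of their nodes, a $2^{\Omega(n)}$ hypothesis already gives an exponential lower bound. A second reduction, from planted constraint satisfaction, treats random subgraph isomorphism ($s=1$) at the same signal level for $p\ge n^{-1/2+\delta}$. Our hypotheses are stronger than the usual polynomial-time conjectures, and pairs of graphs that both have bounded average degree are not covered.

***Index Terms*—graph alignment, subgraph isomorphism, average-case reductions, planted dense subgraph**

## I. Introduction

Planted graph alignment asks for the hidden node correspondence between two correlated random graphs. In the Erdős–Rényi model of [3], the information-theoretic thresholds are known [4], [5]. Polynomial-time algorithms need a much stronger correlation [6]–[8]. Maier and Massoulié [1], [2] extended the algorithm of [6] to graphs with different edge densities and node numbers. This brought a random subgraph isomorphism problem into the same framework.

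It is widely conjectured that the gap between the two kinds of threshold is real. The main evidence consists of lower bounds for low-degree polynomials [9], and of consequences drawn from conjectures about such polynomials [10]. Many other planted problems have been related to one another by average-case reductions, which apply to all algorithms [11], [13]. We know of no such reduction, starting from a problem without a hidden permutation, to correlated Erdős–Rényi graphs that share a constant fraction of their nodes. This paper gives two.

The basic idea is to write each vertex of a graph $\Gamma$ as a pair $(v,v')$ and to project $\Gamma$ onto the two coordinates. A dense subgraph of $\Gamma$ then becomes a common subgraph of the two projections. Two obstacles arise.

First, *every* edge of $\Gamma$ appears in both projections, so the projections are far too correlated. We cancel the unwanted correlation by adding negatively correlated noise, which does not depend on $\Gamma$ and leaves the planted edges intact.

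Second, the planted vertices must form a matching. We obtain one by repeated random placement, as Lokshtanov, Marx and Saurabh [17] did for worst-case problems. A related guessing step appears in the worst-case lower bound for subgraph isomorphism in [18]. The repetition costs a factor $e^{O(n)}$, which is negligible against $n^{\Omega(n)}$. This is why we work with exponential-time hypotheses.

### A. Correlated graph model

We combine the two subsampling procedures of [1], as in [2], and fix the node counts. Let $V,V'$ be sets of sizes $n,n'$ with $m$ common nodes. Let $G_0$ be an Erdős–Rényi graph of density $p$ on $V\cup V'$.

1) The graph $G$ on $V$ keeps each edge of $G_0[V]$ with probability $s$.
2) Independently, the graph $G'$ on $V'$ keeps each edge of $G_0[V']$ with probability $s'$.

Both graphs are then relabeled independently and uniformly at random. The true matching $\sigma^*$ is the set of the $m$ pairs of labels that come from common nodes.

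The usual symmetric model is the case $m=n=n'$, $s=s'$. For $m=n=n'$ and $s=1$, the graph $G'$ is a relabeled spanning subgraph of $G$.

Throughout, the parameters depend on $m\to\infty$, with $n,n'=O(m)$ and $p\le1/2$.

### B. Goal: Hardness of partial alignment

An estimator returns a matching $\hat\sigma$ of at most $m$ pairs. Its overlap is $|\hat\sigma\cap\sigma^*|/m$.

**Definition 1.** An algorithm *achieves overlap $\varepsilon$* if its overlap is at least $\varepsilon$ with probability at least $1/2$.

Unlike one-sided alignment in [1], this definition tolerates a large fraction of wrong pairs. We measure the signal by

$$\mu:=mpss',\qquad \mathrm{snr}:=\frac{\mu\log(1/p)}{\log m},$$

where $\mu$ is asymptotically the average degree of the intersection graph. We assume that, for an arbitrary constant $\kappa\ge1$,

$$1/\kappa\le \mathrm{snr}\le\kappa. \tag{1}$$

For large $m$, this forces $p\ge m^{-2}$, and hence

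$$1/(2\kappa)\le\mu=O(\log m). \tag{2}$$

The partial recovery thresholds of [4], [5] satisfy (1). The following standard first-moment bound, proved in Appendix A, shows that alignment is feasible for large constant snr, in the asymmetric model as well.

**Proposition 1.** *There is an absolute constant $\kappa_0$ with the following property. If (1) holds and $\mathrm{snr}\ge\kappa_0$, then with high probability every matching of size $m$ that maximizes the number of common edges has overlap at least $1/4$.*

Exhaustive search therefore succeeds in time $m^{O(m)}$. Our goal is a conditional lower bound of the same form, for every $\kappa$.

### C. Notations

- $\mathrm{ER}(S,P)$ is the Erdős–Rényi law of density $P$ on the set $S$.
- Adding *edges of intensity $u$* to a graph means giving each pair of nodes an independent $\mathrm{Poi}(u)$ number of points, and adding the pairs that receive at least one. Intensities add under independent unions.
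- Algorithms may depend on the model parameters and may toss coins of any bias.

## II. Two planted problems without a permutation

In both source problems, one observes a graph $\Gamma$ on $N$ vertices and looks for a hidden set $S$ of $K$ vertices.

*a) Planted dense subgraph, $\mathrm{PDS}(N,K,P,Q)$:* The set $S$ is uniformly random. Pairs inside $S$ are edges with probability $P$, and all other pairs with probability $Q$, independently. We call $\rho:=P/Q$ the *contrast* and $d:=NQ$ the *background degree*. A *candidate* is any set of at most $K$ vertices.

*b) Planted constraint satisfaction, $\mathrm{CSP}(K,L,P,Q)$:* There are $K$ variables with independent uniform hidden values in $\{1,\dots,L\}$. Each pair of variables carries a constraint with probability $P$. A constraint allows the pair of hidden values, and it allows every other pair of values independently with probability $Q$. The constraints are observed. This is a version of the planted Model RB of [19].

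Here $\Gamma$ has the $N=KL$ pairs (variable, value) as vertices and the allowed pairs as edges, and $S$ is the hidden assignment. We set $\rho:=1/Q$ and $d:=KPLQ$. A *candidate* is a set with at most one value per variable.

**Definition 2.** An algorithm *solves* such a problem if, with probability at least $1/3$, it returns a candidate containing $0.9K$ vertices of $S$. The problem is *$C$-faint* if

$$N\le K^C,\qquad d\ge K^{1/C},\qquad \rho\ge2,\qquad KP\log\rho\le C\log K .$$

In a faint problem, the planted degree $KP$ is at most logarithmic and the background degree is polynomial. The ratio $(KP)^2/d$ that governs spectral methods is thus polynomially small. Polynomial-time recovery of a dense subgraph is conjectured to be impossible below the spectral threshold [11], [12], [14]. We use a quantitative strengthening of this conjecture.

**Hypothesis** (for PDS, respectively for CSP). For every $C$ there is $c>0$ such that, for all large $K$, solving any $C$-faint problem takes time at least

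- $K^{cK}$ (*strong form*);
- $2^{cK}$ (*weak form*).

*Remark 1.* We formulate this hypothesis here and do not derive it from another conjecture. The strong form says that exhaustive search is optimal up to a constant factor in the exponent. The Strongish Planted Clique Hypothesis [16] makes the analogous assertion for cliques. For PDS with constant contrast, the low-degree heuristic predicts time $\exp(K^{1-o(1)})$ [15], but does not resolve logarithmic factors.

In the worst case, the exponent $K\log K$ follows from the Exponential Time Hypothesis. Indeed, grouping $\Theta(\log K)$ vertices of a sparse 3-coloring instance into each variable gives $K$ variables, a polynomial alphabet and $O(K\log K)$ constraints (cf. [17]). Theorems 1 and 2 below are unconditional, and only their corollaries use the hypothesis.

Our reductions produce a long list of candidates, at least one of which is correlated with $S$. The next lemma, proved in Appendix B, turns such a list into a solution.

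**Lemma 1.** *For every $\varepsilon\in(0,1]$ there is $C_0\ge2$ such that the following holds for both problems. Assume*

$$\rho\ge C_0,\qquad KP\ge C_0,\qquad KP\log\rho\ge C_0\log N. \tag{3}$$

*There is a procedure that reads $\Gamma$ and a list of candidates, in polynomial time per candidate, and returns a candidate $W$. With high probability, $|W\cap S|\ge0.9K$ holds simultaneously for all lists containing some $U$ with $|U\cap S|\ge\varepsilon K$.*

## III. From planted dense subgraph to graph alignment

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1]$ and $\kappa\ge1$. There is $C=C(\varepsilon,\delta,\kappa)$ with the following property. Assume (1) and*

$$\max(s,s')\le p\,m^{-\delta}. \tag{4}$$

*If an algorithm achieves overlap $\varepsilon$ in time $T$, then for large $m$ there is a $C$-faint PDS problem with $K=m$ that can be solved in time*

$$\exp\Big(\frac{m^2}{n}+\frac{m^2}{n'}+o(m)\Big)\,T .$$

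The exponential factor is always at most $e^{2m+o(m)}$. If $n,n'\ge Bm$, it is at most $e^{2m/B+o(m)}$, and $C$ does not depend on $B$. This gives the following.

**Corollary 1.** *Assume (1) and (4). The constants below depend only on $\varepsilon,\delta,\kappa$.*

*(i) Under the strong hypothesis for PDS, there is $c>0$ such that achieving overlap $\varepsilon$ takes time at least $m^{cm}$ for large $m$.*

*(ii) Under the weak hypothesis for PDS, there are $B,c>0$ such that, if $n,n'\ge Bm$, achieving overlap $\varepsilon$ takes time at least $2^{cm}$ for large $m$.*

In the symmetric model, the assumptions hold in two well-studied regimes:

- $p$ is constant and $nps^2=A\log n$, the setting of [4];
- $p=n^{-\alpha}$ with $0<\alpha<1/3$ and $nps^2=A$, the setting of [5].

The constant $A>0$ is arbitrary. For large $A$, Proposition 1 and the strong hypothesis give complexity $n^{\Theta(n)}$ for achieving overlap $1/4$.

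We first treat the two obstacles from the introduction and then prove the theorem.

### A. Canceling a correlation with noise

**Lemma 2.** *Let $\mathcal A,\mathcal B$ be nonempty finite sets, let $D\ge1$ be an integer, and let $u,u',w>0$ satisfy*

$$w\le uu'/D^2,\qquad \max(u|\mathcal A|,\,u'|\mathcal B|)\le\eta\le1/4 .$$

*Let $\Pi$ be a Poisson process of intensity $w$ on $\mathcal A\times\mathcal B$. There is an explicit law $\bar\nu$ on $\{0,\dots,D\}^2$ with the following property.*

*Draw $(X,Y)\sim\bar\nu$ independently of $\Pi$. Add $X$ independent uniform points of $\mathcal A$ to the first projection of $\Pi$, and $Y$ independent uniform points of $\mathcal B$ to the second. The resulting pair of multisets is within total variation distance $2(2\eta)^{D+1}$ of two independent Poisson processes of intensities $u$ and $u'$.*

*Proof.* Set $a=u|\mathcal A|$, $b=u'|\mathcal B|$ and $\gamma=w|\mathcal A||\mathcal B|$, so that $\gamma\le ab/D^2\le\eta^2$. Define a signed measure $\nu$ of total mass one on $\mathbb N^2$ by

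$$\sum_{i,j\ge0}\nu(i,j)\,z^i\zeta^j=\exp\big(a(z-1)+b(\zeta-1)-\gamma(z\zeta-1)\big).$$

Let $M\sim\mathrm{Poi}(\gamma)$ be the number of points of $\Pi$. Multiplying generating functions gives

$$\nu*\mathrm{Law}(M,M)=\mathrm{Poi}(a)\otimes\mathrm{Poi}(b). \tag{5}$$

Expanding the exponential,

$$\nu(i,j)=e^{\gamma-a-b}\sum_{l=0}^{i\wedge j}\frac{(-\gamma)^l}{l!}\,\frac{a^{i-l}}{(i-l)!}\,\frac{b^{j-l}}{(j-l)!}.$$

For $i,j\le D$, the absolute value of the ratio of consecutive terms is at most $\gamma D^2/(ab)\le1$. The alternating sum is therefore nonnegative on the box $\{0,\dots,D\}^2$, and $\nu(0,0)>0$. Let $\bar\nu$ be the normalized restriction of $\nu$ to this box.

Dropping the signs shows that $|\nu|$ is at most $e^{2\gamma}$ times the law of $(M_a+M,M_b+M)$, where $M_a\sim\mathrm{Poi}(a)$, $M_b\sim\mathrm{Poi}(b)$ and $M$ are independent. Both coordinates are Poisson with mean at most $2\eta$. Hence the mass $\tau$ of $|\nu|$ outside the box satisfies

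$$\tau\le 2e^{2\gamma}\frac{(2\eta)^{D+1}}{(D+1)!}\le2(2\eta)^{D+1}.$$

The mass of $\nu$ inside the box differs from one by at most $\tau$, so $\|\bar\nu-\nu\|_1\le2\tau$. By (5), the counts $(M+X,M+Y)$ are within total variation distance $\tau$ of $\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)$.

Finally, the two coordinates of a uniform point of $\mathcal A\times\mathcal B$ are independent. Given $(M,X,Y)$, all points of both multisets are thus independent and uniform. The same holds for two independent Poisson processes given their counts, which proves the claim. □

### B. Placing the planted set on a matching

Split each of $V$ and $V'$ into $k\le m$ blocks whose sizes differ by at most one, listed in nonincreasing order of size. A *cell* is an element of $\bigcup_{i\le k}V_i\times V_i'$.

**Lemma 3.** *A uniformly random set of $m$ cells is a matching with probability at least*

$$\exp\big(-m^2/n-m^2/n'-O(k\log m)\big).$$

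*Proof.* By symmetry, assume $n\le n'$, so that $|V_i|\le|V_i'|$ for all $i$. Draw the cells one at a time, and suppose that the first $j<m$ form a matching. Let $x_i,y_i$ count the unused nodes of $V_i,V_i'$. Then

$$\sum_i x_i=n-j,\qquad y_i\ge x_i,\qquad y_i\ge x_i+\frac{n'-n}{k}-2 .$$

There are $\sum_i x_iy_i$ cells that extend the matching. The first inequality gives $\sum_ix_iy_i\ge n-j$. The second, with Cauchy–Schwarz, gives $\sum_ix_iy_i\ge(n-j)(n'-j-2k)/k$.

There are at most $n(n'+k)/k$ cells in total. Moreover, $\max(z-2k,k)\ge z e^{-4k/z}$ for all $z>0$, as one checks separately for $z\ge3k$ and $z<3k$. The next cell therefore extends the matching with probability at least

$$\Big(1-\frac jn\Big)\Big(1-\frac j{n'}\Big)\exp\Big(-\frac{4k}{n'-j}-\frac k{n'}\Big).$$

The exponential factors multiply to $e^{-O(k\log m)}$. To conclude, use

$$-\sum_{j<m}\log(1-j/n)\le -n\int_0^{m/n}\log(1-t)\,dt\le m^2/n$$

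and the same bound for $n'$. □

### C. Proof of Theorem 1

*Step 1: A Poisson form of the model.* Set

$$x=-\log(1-ps),\qquad x'=-\log(1-ps'),\qquad r=\log\frac{1-ps-ps'+pss'}{(1-ps)(1-ps')}.$$

Then $0\le r\le\min(x,x')$. Before relabeling, the model can be built from three independent ingredients:

- shared edges of intensity $r$ on the pairs of common nodes, added to both graphs;
- edges of $G$, of intensity $x-r$ on pairs of common nodes and $x$ on all other pairs;
- edges of $G'$, of intensity $x'-r$ on pairs of common nodes and $x'$ on all other pairs.

Indeed, the marginals are correct. A pair of common nodes is absent from both graphs with probability $e^{-x-x'+r}=1-ps-ps'+pss'$, so the joint law is correct too.

*Step 2: The source problem.* Take $C_0=C_0(\varepsilon)$ from Lemma 1 and define

$$D=\lceil4/\delta\rceil,\qquad \theta=\min\Big(\frac1{2D^2},\frac1{C_0}\Big),\qquad R=6\kappa C_0,$$

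$$u=\frac{x-r}2,\qquad u'=\frac{x'-r}2,\qquad w=\theta uu',\qquad L=\frac{m^{\delta/4}}p,\qquad k=\Big\lceil \frac mL\Big\rceil .$$

By (2) and (4), $p^3\ge m^{2\delta-1}/(2\kappa)$, so $L\le m^{1/3}$ for large $m$. The blocks have size $\Theta(L)$, and the number of cells is $N=\Theta(mL)\le m^2$.

The source is $\mathrm{PDS}(N,m,P,Q)$ with

$$P=R(1-e^{-w-r}),\qquad Q=R(1-e^{-w}).$$

Since $s,s'\to0$, we have $r\sim pss'(1-p)$ and $w\sim\theta p^2ss'/4$. For large $m$, this gives

$$\frac1{\theta p}\le\rho\le\frac6{\theta p},\qquad \frac{R\mu}3\le mP\le2R\mu,\qquad d=\Theta(\mu\,m^{\delta/4}).$$

With (1) and (2), the lower bounds yield (3). Since $p\le1/2$, the upper bounds yield

$$mP\log\rho\le2R\kappa\big(1+\log_2(6/\theta)\big)\log m .$$

Also $d\ge m^{\delta/5}$ for large $m$. The source is therefore $C$-faint, with $C$ depending only on $\varepsilon,\delta,\kappa$.

*Step 3: One trial.* For $i\le j$, let $\mathcal A_{ij}$ be the set of unordered pairs of distinct nodes with one end in $V_i$ and the other in $V_j$. Define $\mathcal B_{ij}$ in the same way in $V'$.

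---

**Algorithm 1** One trial of the reduction

**Input:** A graph $\Gamma$ on $N$ vertices. **Output:** A candidate $U$.

1. Keep each edge of $\Gamma$ independently with probability $1/R$.
2. Identify the vertices of $\Gamma$ with the cells through a uniformly random bijection.
3. For every kept edge between cells $(v,v')$ and $(z,z')$ with $v\ne z$ and $v'\ne z'$, put $\{v,z\}$ in $G$ and $\{v',z'\}$ in $G'$.
4. Independently for all $i\le j$, draw the additional points of Lemma 2 for $(\mathcal A_{ij},\mathcal B_{ij})$ and add them as edges to $G$ and $G'$. Use the parameters $(u,u',w)$ if $i<j$ and $(u,u',2w)$ if $i=j$.
5. Add independent edges of intensity $u$ to $G$ and of intensity $u'$ to $G'$.
6. Relabel both graphs at random, run the alignment algorithm for at most $T$ steps, and undo the relabeling. Return those output pairs that are cells.

---

Call the trial *lucky* if $S$ is placed on a matching, and *successful* if $|U\cap S|\ge\varepsilon m$. The probability of being lucky does not depend on $(\Gamma,S)$. Conditioning on luck thus leaves the law of $(\Gamma,S)$ unchanged. In a lucky trial, the nodes covered by $S$ play the role of the common nodes.

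For the analysis, define a *tilted trial* as a lucky trial in which line 5 uses the intensities $u+r$ and $u'+r$ on all pairs that are not pairs of common nodes. If $m=n=n'$, tilting changes nothing.

*Step 4: A tilted trial produces the model.* Fix $S$ and a lucky placement. The graph kept in line 1 has the law of the union of two independent graphs. The background graph has intensity $w$ on all pairs of cells. The planted graph has intensity $r$ on the pairs inside $S$. Since $S$ is a matching, the planted graph projects exactly onto the shared edges of Step 1.

Each element of $\mathcal A_{ij}\times\mathcal B_{ij}$ comes from one pair of cells if $i<j$, and from two if $i=j$. The background therefore induces independent Poisson processes on these product sets, of intensity $w$ or $2w$.

We have $2w\le uu'/D^2$, and (4) gives

$$\max(u|\mathcal A_{ij}|,u'|\mathcal B_{ij}|)=O\big(L^2p\max(s,s')\big)=O(m^{-\delta/2}).$$

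Lemma 2 thus applies to every pair of blocks. The total variation errors sum to $O(k^2m^{-\delta(D+1)/2})=o(1)$.

Up to this error, the background and line 4 together add edges of intensities $u$ and $u'$ to the two graphs, independently of each other and of the planted graph. After the tilted line 5, the unshared edges of $G$ have intensity $2u=x-r$ on pairs of common nodes and $2u+r=x$ elsewhere. The same holds for $G'$ with $u'$ and $x'$.

By Step 1, the relabeled graphs together with the matching $S$ are within total variation distance $o(1)$ of $(G,G',\sigma^*)$. A tilted trial is hence successful with probability at least $1/2-o(1)$.

*Step 5: Repetition.* Let $f(\Gamma,S)$ be the conditional success probability of a tilted trial. Since $\mathbb E f\ge1/2-o(1)$ and $f\le1$,

$$\mathbb P(f\ge1/5)\ge3/8-o(1). \tag{6}$$

Let $g(\Gamma,S)$ be the conditional success probability of a lucky trial without tilting. We have $\mathrm{KL}(\mathrm{Poi}(u+r)\,\|\,\mathrm{Poi}(u))\le r^2/u$. Given $(\Gamma,S)$, the divergence of the tilted trial from the untilted one is therefore at most

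$$h:=\frac{n^2r^2}{u}+\frac{n'^2r^2}{u'}=O\big(m\mu\max(s,s')\big)=o(m).$$

Data processing gives $f\log(1/g)\le h+\log2$. Thus $f\ge1/5$ implies $g\ge e^{-5(h+\log 2)}=e^{-o(m)}$.

By Lemma 3 and $k\log m=o(m)$, whenever $f\ge1/5$, one run of Algorithm 1 is successful with probability at least

$$q:=\exp\big(-m^2/n-m^2/n'-o(m)\big).$$

Run $\lceil m/q\rceil$ independent trials on the same $\Gamma$. If $f\ge1/5$, at least one is successful, except with probability $e^{-m}$. Pass the list of outputs to Lemma 1. By (6), this solves the source problem with probability at least $3/8-o(1)\ge1/3$, in the stated time. □

*Remark 2.* For $m=n=n'$, the only superpolynomial cost is the wait for a lucky placement. Suppose that the vertices of $\Gamma$ are already labeled by cells and that $S$ is a uniform perfect matching of cells. This is a secret leakage assumption in the sense of [13]. Then Algorithm 1 without line 2 is a polynomial-time reduction with total variation error $o(1)$.

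## IV. Random subgraph isomorphism

Condition (4) excludes the most asymmetric case $s=1$. There, $G'$ has too few edges to absorb the background of a dense subgraph instance. Constraint satisfaction is the natural source instead, since its constraint graph can serve as $G'$.

**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1]$ and $\kappa\ge1$. There is $C=C(\varepsilon,\delta,\kappa)$ with the following property. Assume (1) and*

$$m=n=n',\qquad s=1,\qquad p\ge m^{-1/2+\delta}.$$

*If an algorithm achieves overlap $\varepsilon$ in time $T$, then for large $m$ there is a $C$-faint CSP problem with $K=m$ that can be solved in time $e^{m+o(m)}\,T$.*

*Proof.* In this model, $G'$ is an Erdős–Rényi graph of density $ps'$. Before relabeling, $G$ is obtained from $G'$ by adding independent edges of intensity

$$y=\log\frac{1-ps'}{1-p}.$$

Since $s'=\mu/(mp)\to0$, we have $p/2\le y\le2p$ for large $m$.

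Keep $D,\theta,R$ from Section III-C. The source is $\mathrm{CSP}(m,L,P,Q)$ with

$$L=\lceil m^{\delta/2}/p\rceil,\qquad P=Rps',\qquad Q=1-e^{-w},\qquad w=\theta y/2 .$$

Then $N\le m^2$, $mP=R\mu$, $1/(\theta p)\le\rho\le8/(\theta p)$ and $d=\Theta(\mu m^{\delta/2})$. As before, (3) holds and the source is $C$-faint.

Identify the variables with $V'$. Split $V'$ and $V$ into blocks with $|V_i'|=|V_i|\in[L,2L]$. One trial proceeds as follows.

1. Keep each constraint with probability $1/R$, and let $G'$ be the graph of kept constraints. Abort if more than $D$ of them lie between two blocks or inside one block.
2. For each variable $v\in V_i'$, draw an independent uniform injection $\phi_v:\{1,\dots,L\}\to V_i$.
3. Whenever a kept constraint on $(v,z)$ allows the values $(a,b)$ and $\phi_v(a)\ne\phi_z(b)$, put the edge $\{\phi_v(a),\phi_z(b)\}$ in $G$.
4. For each pair $e$ of nodes of $V$, let $t_e$ count the value pairs of kept constraints, allowed or not, that are mapped to $e$. Add the edge $e$ with intensity $y-t_ew$.
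5. Relabel, run the alignment algorithm for at most $T$ steps, and undo the relabeling. Return all $(v,a)$ such that $v$ is matched to $\phi_v(a)$.

Line 4 is well defined because $t_e\le2D$ and $2Dw\le y$. The number of kept constraints in a given pair of blocks is binomial with mean $O(L^2ps')=O(\mu m^{-\delta})\le m^{-\delta/2}$. The trial thus aborts with probability at most $m^2m^{-\delta(D+1)/2}=o(1)$.

Call the trial lucky if the hidden values are mapped to distinct nodes. Given the instance and $S$, their images are independent and uniform in their blocks. The probability of luck is therefore

$$\prod_i\frac{|V_i|!}{|V_i|^{|V_i|}}\ge e^{-m},$$

whatever the instance.

Condition on $S$ and on lucky injections. The images of the hidden values define a bijection $V'\to V$, and $G'$ still has its Erdős–Rényi law. Represent each value pair of a constraint by an independent $\mathrm{Poi}(w)$ variable. The pair is allowed if this variable is positive or if it is the hidden pair.

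The hidden pairs put a copy of $G'$ into $G$. Given $G'$, the Poisson variables and line 4 add edges independently, with total intensity exactly $y$ on every pair. Apart from aborting, the trial hence produces exactly the model.

Consequently, (6) holds for the conditional success probability of a lucky trial. Run $\lceil5me^m\rceil$ trials and apply Lemma 1 as before. □

**Corollary 2.** *Assume the conditions of Theorem 2 and the strong hypothesis for CSP. Then achieving overlap $\varepsilon$ takes time $m^{\Omega(m)}$. If moreover $\mathrm{snr}\ge\kappa_0$, then finding any embedding of $G'$ into $G$ with probability at least $2/3$ takes time $m^{\Omega(m)}$.*

*Proof.* The first claim follows from Theorem 2. An embedding maximizes the number of common edges. By Proposition 1, an algorithm that finds one with probability $2/3$ achieves overlap $1/4$. □

*Remark 3.* For $p=m^{-\alpha}$ with $0<\alpha<1/2$, the pattern $G'$ has constant average degree, and the constant can be arbitrarily large. For $p=1/2$, its average degree can be any constant multiple of $\log m$.

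## V. Conclusion and outlook

In the ranges of Theorems 1 and 2, a polynomial-time algorithm for partial alignment would solve a classical planted problem in time $2^{O(K)}$, where exhaustive search takes $K^{\Theta(K)}$. Under the strong hypothesis, alignment in these ranges takes time $m^{\Omega(m)}$ at every constant value of snr, although it is feasible once that value is large.

Two limitations remain. First, we do not know how to avoid the factor $e^{O(m)}$. Doing so would base the hardness of alignment on the polynomial-time conjectures. Second, our reductions store a polynomial background degree in the observed graphs, so at least one of them must have polynomial degree. A reduction to the bounded-degree regime of [1], [6], where tree correlation testing is conjectured to mark the computational threshold, needs a further idea.

## Appendix

### A. Proof of Proposition 1

Work before relabeling, and put $E=\binom m2pss'\sim m\mu/2$. With high probability, the true matching has $(1-o(1))E$ common edges. Since $p\ge m^{-2}$, we have $\mu\ge\kappa_0/2$.

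Let $\sigma$ be a matching of size $m$ whose set $F$ of correctly matched nodes has size below $m/4$. We bound its common edges in two groups.

First consider the pairs $e$ with $\sigma(e)=e$. Such a pair either lies in $F$ or is one of at most $m/2$ transposed pairs. By the Chernoff bound and a union bound over the at most $2^m$ choices of $F$, this group contributes at most $E/8$ common edges for every such $\sigma$. This holds with high probability if $\kappa_0$ is large.

For each remaining pair $e$ in the domain of $\sigma$, the event $\{e\in G,\ \sigma(e)\in G'\}$ has probability $p^2ss'$. It depends only on the random choices made at $e$ and $\sigma(e)$. The dependency graph of these events has maximum degree two, so they split into three families of independent events.

Let $Z$ count the events that occur. By Hölder's inequality, for $t\ge0$,

$$\mathbb E e^{tZ}\le\exp\big(pE(e^{3t}-1)/3\big).$$

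Choosing $e^{3t}=3/(4p)$ gives

$$\mathbb P\big(Z\ge\tfrac34E\big)\le\exp\Big(-\frac E3\Big[\frac34\log\frac3{4p}-\frac34+p\Big]\Big).$$

For $p\le1/2$, the bracket is at least an absolute positive constant times $\log(1/p)$. The probability is thus at most $m^{-c\kappa_0m}$ for an absolute $c>0$.

There are at most $(nn')^m=m^{(2+o(1))m}$ matchings. For large $\kappa_0$, with high probability every matching of overlap below $1/4$ therefore has at most $7E/8$ common edges, and is not a maximizer. □

### B. Proof of Lemma 1

Condition on $S$ and write $\Gamma=H\cup\Gamma_0$ with $H\sim\mathrm{ER}(S,P_H)$.

- For PDS, $P_H=(P-Q)/(1-Q)\ge P/2$, and $\Gamma_0$ is an independent Erdős–Rényi graph of density $Q$.
- For CSP, $P_H=P$, and $\Gamma_0$ contains each value pair of each constraint independently with probability $Q$.

For candidates $U,W$, let $e(U,W)$ count the pairs in $U\times W$ that are adjacent in $\Gamma$. Put $\xi=\varepsilon P_HK^2/100$. We claim that, with high probability, all candidates satisfy

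$$\big|\,e(U,W)-P_H|U\cap S||W\cap S|\,\big|\le\xi. \tag{7}$$

The contribution of $H$ to $e(U,W)$ is a sum of independent variables in $[0,2]$, with variance at most $2P_HK^2$. Its mean is within $P_HK=o(\xi)$ of $P_H|U\cap S||W\cap S|$. By Bernstein's inequality, it deviates from its mean by $\xi/4$ or more with probability at most $2\exp(-c\varepsilon^2PK^2)$, for an absolute $c>0$. There are at most $4^K$ choices of $(U\cap S,W\cap S)$, so a union bound applies when $KP\ge C_0$ is large.

Next consider the edges of $\Gamma_0$ between $U$ and $W$. For CSP, first condition on the constraint graph, which has at most $PK^2$ edges with high probability. Each constraint offers at most two value pairs between $U$ and $W$. In both problems, the number of these edges is thus binomial with mean at most $2PK^2/\rho$. For large $C_0$, it reaches $\xi/4$ with probability at most

$$\Big(\frac{8ePK^2}{\rho\,\xi}\Big)^{\xi/4}\le\rho^{-\varepsilon PK^2/1600}\le N^{-\varepsilon C_0K/1600}.$$

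There are at most $(N+1)^{2K}$ pairs of candidates, so a union bound applies again. Each edge contributes at most two to $e(U,W)$, and (7) follows.

The procedure maximizes $e(U,W)$ over all $U$ in the list and all candidates $W$, and returns $W$. For a given $U$, this takes polynomial time. For PDS, one takes the $K$ vertices with most neighbors in $U$. For CSP, one takes for each variable the value with most neighbors in $U$.

Let $(U,W)$ be the maximizer, and set $t=|U\cap S|/K$ and $v=|W\cap S|/K$. Let $U_0$ be a member of the list with $|U_0\cap S|\ge\varepsilon K$. Comparing $(U,W)$ with $(U_0,S)$ and with $(U,S)$ through (7) gives

$$tv\ge\varepsilon-\varepsilon/50,\qquad tv\ge t-\varepsilon/50 .$$

The first inequality implies $t\ge49\varepsilon/50$. The second then gives $1-v\le1/49$, so $|W\cap S|\ge0.9K$. □
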